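\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{defn}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KK}{\mathcal{K}^{2}}

\title[Rearranging the radius of curvature]{Reverse isoperimetric inequalities in the plane by rearrangement of the radius of curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the least area of a planar convex body whose perimeter and whose distribution of the radius of curvature, as a function of the normal angle, are prescribed. The minimizer is unique up to rigid motions. It has two orthogonal axes of symmetry and its radius of curvature is monotone between them. The same rearrangement gives sharp upper and lower bounds for mixed areas, which contain both the inequality of Croce, Fattah and Pisante for $(\alpha,\beta)$-convex bodies and the Betke--Weil inequality. We also prove that, for every $N\geq3$, the $(\alpha,\beta)$-regular $N$-gon has the least area among the $(\alpha,\beta)$-convex bodies of given perimeter whose radius of curvature has no harmonics of orders $2,\dots,N-1$. For each such $N$, an example shows that this second result does not extend to a rearrangement inequality.
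\end{abstract}

\maketitle

\section{Introduction}

By the isoperimetric inequality, the perimeter $P(K)$ of a planar convex body $K$ bounds its area $A(K)$ from above. A bound from below requires more information, for instance on the radius of curvature $\rho_K$. A.~Borisenko and K.~Drach \cite{BD} showed that under the condition $\rho_K\leq\beta$ the least area belongs to an intersection of two discs. R.~Chernov, K.~Drach and K.~Tatarko \cite{CDT} showed that under the condition $\rho_K\geq\alpha$ it belongs to a stadium. G.~Croce, Z.~Fattah and G.~Pisante \cite{CFP} considered $(\alpha,\beta)$-convex bodies, for which $\alpha\leq\rho_K\leq\beta$, and obtained
\begin{equation}\label{eq-CFP}
A(K)\geq\frac{\alpha+\beta}{2}P(K)-\pi\alpha\beta-(\beta-\alpha)^2\sin\omega,
\qquad \omega=\frac{P(K)-2\pi\alpha}{2(\beta-\alpha)}.
\end{equation}
Their proof produces a sequence of critical shapes, the $(\alpha,\beta)$-regular $N$-gons, and then selects the one with $N=2$, called the egg. Since then, for $\alpha=0$, Drach and Tatarko have proved stability in the plane \cite{DT-stab} and the analogous inequality in all dimensions \cite{DT-3,DT-all}.

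These results use only the range of $\rho_K$. Other lower bounds for the area use a single integral, such as $\int\rho_K^2$ (see \cite{KL}) or the elastic energy (see \cite{BHT}). Here we determine what can be said when the whole distribution of $\rho_K$, as a function of the normal angle, is known. Let $K^*$ be the body whose radius of curvature has the same distribution and is even, $\pi$-periodic and nondecreasing on $[0,\pi/2]$. If a part of the perimeter is not accounted for by $\rho_K$, we put it in two parallel segments (Definition \ref{def-sym}). We prove that every planar convex body satisfies
\begin{equation}\label{eq-intro-area}
A(K)\geq A(K^*),
\end{equation}
with equality only if $K$ is congruent to $K^*$. The right-hand side is given explicitly by \eqref{eq-explicit}. No better bound in terms of the perimeter and the distribution of $\rho_K$ exists, because $K^*$ shares these data with $K$. More generally, the mixed area of two bodies satisfies
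\begin{equation}\label{eq-intro-mixed}
A(K^*,M^*)\leq A(K,M)\leq A\big(K^*,\widetilde{M^*}\big),
\end{equation}
where the tilde denotes a rotation by $\pi/2$. Both bounds move outwards when the distributions become more spread out (Theorem \ref{thm-rearr}). This yields \eqref{eq-CFP}, the inequality $8A(K,M)\leq P(K)P(M)$ of U.~Betke and W.~Weil \cite{BW}, and the sharp form of the latter under curvature bounds.

Our second result shows that every critical shape discarded in \cite{CFP} is the global minimizer of a natural problem. If $K$ is $(\alpha,\beta)$-convex and the Fourier coefficients of $\rho_K$ of orders $2,\dots,N-1$ vanish, then \eqref{eq-CFP} improves to
\begin{equation}\label{eq-Ngon}
A(K)\geq\frac{\alpha+\beta}{2}P(K)-\pi\alpha\beta-(\beta-\alpha)^2\,
\frac{N\sin\frac{\omega}{N}\,\sin\frac{\pi-\omega}{N}}{\sin\frac{\pi}{N}},
\end{equation}
which is the area of the $(\alpha,\beta)$-regular $N$-gon (Theorem \ref{thm-Ngon}). For $N=3$ the assumption says that no area preserving linear map decreases the perimeter. In that case \eqref{eq-Ngon} contains the Blaschke--Lebesgue theorem and, as $\beta\to\infty$, the planar case of K.~Ball's reverse isoperimetric inequality \cite{Ball}, due to W.~Gustin \cite{Gustin}. We assume no symmetry. For bodies of constant width that are invariant under a group of rotations, the area has been minimized in \cite{FM} by a rearrangement on the circle.

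One may hope to merge the two results, replacing $K^*$ by the rearrangement with $N$ axes of symmetry whenever the harmonics of orders $2,\dots,N-1$ vanish. We show that this fails for every $N\geq3$, already when $\rho_K$ takes three values (Theorem \ref{thm-counter}).

The proofs do not use optimal control. For \eqref{eq-intro-mixed} we place the origin at the centre of Bonnesen's minimal annulus \cite{Bonnesen}, where the support function takes each intermediate value at least four times, and we apply the level set method of G.~Talenti \cite{Talenti}. Symmetrizations with two axes, which do not preserve the curvature, were used in \cite{Bonnesen,AFN} to bound the isoperimetric deficit from below. For \eqref{eq-Ngon} we confine $\partial K$ to an annulus by the interpolation technique of Favard and Akhiezer--Krein (see \cite[Ch.~7]{DL}, and \cite{Hormander} for nonsymmetric bounds). We then estimate the deficit by comparing derivatives at equal levels, in the spirit of Kolmogorov's comparison theorem and of the radial angle comparison used in \cite{DT-all}.

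\section{Preliminaries}

We write $\T=\R/2\pi\Z$ and denote Lebesgue measure by $|\cdot|$. For an integrable function $f$ on $\T$, the symbols $f^\uparrow$ and $f^\downarrow$ stand for its nondecreasing and nonincreasing rearrangements on $[0,2\pi]$. For a measure $\nu$ on $\T$ we set $\hat\nu(k)=\int e^{ikt}\,d\nu$. The closed disc of radius $r$ about the origin is $B_r$.

\subsection{Convex bodies and their symmetrals}

Let $\KK$ be the class of nonempty compact convex subsets of the plane. A point is regarded as a disc, and the perimeter of a segment is twice its length. The following facts are standard, see \cite{Schneider}.

The support function $p_K(t)=\max_{(x,y)\in K}(x\cos t+y\sin t)$ is Lipschitz, and $S_K:=p_K+p_K''$ is a nonnegative measure with $\hat S_K(1)=0$. Every such measure comes from a set in $\KK$, unique up to translations. We write its Lebesgue decomposition as
\[
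S_K=\rho_K\,dt+S_K^s,\qquad \ell_K:=S_K^s(\T).
\]
For $0\leq\alpha<\beta<\infty$, the set $K$ is \emph{$(\alpha,\beta)$-convex} if $\ell_K=0$ and $\alpha\leq\rho_K\leq\beta$ a.e. The perimeter and the mixed area are
\[
P(K)=S_K(\T)=\int_\T p_K\,dt,\qquad A(K,M)=A(M,K)=\frac12\int_\T p_K\,dS_M,
\]
and $A(K)=A(K,K)$. The mixed area does not change if either set is translated. With $r=P(K)/2\pi$, the isoperimetric deficit $\Delta(K):=P(K)^2-4\pi A(K)$ is
\begin{equation}\label{eq-deficit}
\Delta(K)=2\pi\int_\T\big((p_K')^2-(p_K-r)^2\big)\,dt=2\sum_{k\geq2}\frac{|\hat S_K(k)|^2}{k^2-1}.
\end{equation}

\begin{defn}\label{def-sym}
Let $N\geq2$ and $d_N(t)=\operatorname{dist}(t,\frac{2\pi}{N}\Z)$. The \emph{$N$-symmetral} of $K\in\KK$ is the set $K^{(N)}\in\KK$ with even, $2\pi/N$-periodic support function such that
\[
S_{K^{(N)}}=\rho_K^\uparrow\big(2Nd_N(t)\big)\,dt+\frac{\ell_K}{N}\sum_{j=0}^{N-1}\delta_{(2j+1)\pi/N}.
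\]
We put $K^*=K^{(2)}$. Once $N$ is fixed, a tilde denotes the rotation by $\pi/N$.
\end{defn}

The measure above is $2\pi/N$-periodic, so its first harmonic vanishes and $K^{(N)}$ exists. It has the same perimeter and the same distribution of the radius of curvature as $K$. To compare different distributions we use the convex function
\[
R_K(s):=\int_0^s\rho_K^\uparrow=\min\{S_K(X):|X|=s\},\qquad s\in[0,2\pi].
\]

\begin{defn}
We write $K\prec E$ if $P(K)=P(E)$ and $R_K\geq R_E$ on $[0,2\pi]$.
\end{defn}

Clearly $K\prec K^{(N)}$. By convexity $R_K(s)\leq sP(K)/2\pi$, with equality for all $s$ only for discs. Hence, if $K\prec E$ and $E$ is a disc, then $K$ is a translate of $E$.

\begin{example}[$(\alpha,\beta)$-regular $N$-gons]\label{ex-Ngon}
Let $2\pi\alpha<L<2\pi\beta$ and $\omega=\frac{L-2\pi\alpha}{2(\beta-\alpha)}$. The $(\alpha,\beta)$-regular $N$-gon of perimeter $L$ is the $(\alpha,\beta)$-convex body $E_N=E_N^{(N)}$ whose radius of curvature is $\alpha$ where $d_N<(\pi-\omega)/N$ and $\beta$ elsewhere. The body $E_2$ is the egg. Every $(\alpha,\beta)$-convex $K$ of perimeter $L$ satisfies $K\prec E_N$, since
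\[
R_K(s)\geq\max\{\alpha s,\ L-\beta(2\pi-s)\}=R_{E_N}(s).
\]
\end{example}

\begin{example}[Stadia and segments]\label{ex-stadium}
Let $E=E^*$ be the sum of $B_\alpha$ and a horizontal segment centred at the origin. Then $R_E(s)=\alpha s$, so $K\prec E$ whenever $P(K)=P(E)$ and $\rho_K\geq\alpha$. In particular, taking $\alpha=0$, every $K$ satisfies $K\prec E$ for a segment $E$ of length $P(K)/2$.
\end{example}

\subsection{Some facts on functions of one variable}

We begin with a maximum principle.

\begin{lemma}\label{lem-max}
Let $0<T<\pi$. Let $v\in C([0,T])$ satisfy $v+v''\geq0$ in the sense of distributions on $(0,T)$, with $v(0)\leq0$ and $v(T)\leq0$. Then $v\equiv0$ or $v<0$ in $(0,T)$. In the second case, if $v\in C^1([0,T])$ and $v(0)=v(T)=0$, then $v'(0)<0<v'(T)$.
\end{lemma}

\begin{proof}
Put $x=\tan(t-T/2)$ and $w(x)=v(t)/\cos(t-T/2)$. Then $w''=(v+v'')\cos^3(t-T/2)\geq0$, and the assertions hold for the convex function $w$.
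\end{proof}

\begin{lemma}\label{lem-model}
Suppose that $E=E^{(N)}$ is not a disc. Then $p_E\in C^1([0,\pi/N])$ and $p_E'<0$ in $(0,\pi/N)$. Consequently $p_E^\downarrow(2Nt)=p_E(t)$ on $[0,\pi/N]$, and $U_E(s):=\int_0^sp_E^\downarrow$ satisfies
\begin{equation}\label{eq-model}
4N^2U_E''+U_E=R_E\quad\text{in }(0,2\pi).
\end{equation}
\end{lemma}

\begin{proof}
In $(-\pi/N,\pi/N)$ the function $p_E$ is even and $p_E''$ is integrable. So $v=p_E'$ extends continuously to $[0,\pi/N]$ and $v(0)=0$. At $\pi/N$ the derivative of $p_E$ jumps by $\ell_E/N$, hence $v(\pi/N)=-\ell_E/2N$ by symmetry. Moreover $v+v''=\rho_E'\geq0$ in $(0,\pi/N)$. As $v\not\equiv0$, Lemma \ref{lem-max} gives $v<0$ there. Integrating $p_E''+p_E=\rho_E$ over $(0,s/2N)$ gives \eqref{eq-model}.
\end{proof}

Let $p$ be Lipschitz on $\T$ and $\mu(c)=|\{p>c\}|$. We call $c\in(\min p,\max p)$ a \emph{regular value} if the set $\{p=c\}$ is finite and $p$ has a nonzero derivative at each of its points.

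\begin{lemma}\label{lem-levels}
Almost every $c\in(\min p,\max p)$ is regular, and $-\mu'(c)=\sum_{p=c}1/|p'|$ at every regular value. The function $p^\downarrow$ is Lipschitz. For a.e.\ $s$ such that $(p^\downarrow)'(s)\neq0$, the value $c=p^\downarrow(s)$ is regular, $\mu(c)=s$ and $(p^\downarrow)'(s)=1/\mu'(c)$.
\end{lemma}

\begin{proof}
The first claim follows from the area formula $\int\#\{t\in X:p(t)=c\}\,dc=\int_X|p'|$, applied to $X=\T$ and to the set where $p'$ vanishes or does not exist. The formula for $\mu'(c)$ follows by expanding $p$ to first order at the points of $\{p=c\}$. Since $|\{c<p<c'\}|\geq(c'-c)/\operatorname{Lip}(p)$ for values $c<c'$ of $p$, the function $p^\downarrow$ is Lipschitz. By the area formula, its derivative vanishes a.e.\ on the preimage of a null set. The last two identities hold because $\mu$ is also the distribution function of $p^\downarrow$.
\end{proof}

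We say that $K$ is \emph{$N$-alternating} if there are points $t_1<\dots<t_{2N}<t_1+2\pi$ at which $p_K$ attains alternately its maximum and its minimum. Every $N$-symmetral has this property. The next lemma is classical, cf.\ \cite{Bonnesen}.

\begin{lemma}\label{lem-alt}
Every $K\in\KK$ has a $2$-alternating translate. If $K$ has constant width, it has a $3$-alternating translate.
\end{lemma}

\begin{proof}
By Chebyshev's alternation theorem \cite[Ch.~3]{DL}, $p_K$ has a unique best uniform approximation of the form $c+x\cos t+y\sin t$, and the error $e$ takes the values $\pm\|e\|_\infty$ alternately at four points of $\T$. The support function of $K-(x,y)$ is $c+e$, which proves the first claim.

If $p_K(t)+p_K(t+\pi)$ is constant, uniqueness gives $e(t+\pi)=-e(t)$. We may assume $e\not\equiv0$. Between a maximum point $t_0$ and $t_0+\pi$, the function $e$ passes an odd number $j$ of times from one extreme value to the other. It does so $2j\geq4$ times on the whole circle, hence $j\geq3$.
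\end{proof}

\section{Main results}

We first state the three theorems. Inequalities \eqref{eq-intro-area} and \eqref{eq-intro-mixed} are the case $N=2$, $E=K^*$, $F=M^*$ of the first one.

\begin{theorem}\label{thm-rearr}
Let $K,M\in\KK$. Let $N=2$, or let $N=3$ and assume that $K$ and $M$ have constant width. If $K\prec E=E^{(N)}$ and $M\prec F=F^{(N)}$, then
\begin{equation}\label{eq-main}
A(E,F)\leq A(K,M)\leq A(E,\widetilde F).
\end{equation}
When neither $E$ nor $F$ is a disc, equality holds on the left (on the right) if and only if one rotation carries $K$ and $M$ to translates of $E$ and $F$ (of $E$ and $\widetilde F$).

In particular $A(K)\geq A(E)$, with equality if and only if $K$ is congruent to $E$. Moreover, a translate of $K$ lies between $B_{\min p_E}$ and $B_{\max p_E}$.
\end{theorem}

\begin{theorem}\label{thm-Ngon}
Let $N\geq2$, $0\leq\alpha<\beta<\infty$, and let $K$ be $(\alpha,\beta)$-convex with $2\pi\alpha<P(K)<2\pi\beta$. If
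\begin{equation}\label{eq-gap}
\hat S_K(k)=0\qquad\text{for }2\leq k\leq N-1,
\end{equation}
then \eqref{eq-Ngon} holds, with equality if and only if $K$ is congruent to the $(\alpha,\beta)$-regular $N$-gon of the same perimeter.
\end{theorem}

For $N=2$ this is the theorem of \cite{CFP}. For any $N$, it implies that $A(K)\geq A(K^{(N)})$ if \eqref{eq-gap} holds, $\ell_K=0$ and $\rho_K$ takes two values. Three values are too many.

\begin{theorem}\label{thm-counter}
For every $N\geq3$ and $0\leq\alpha<\beta<\infty$ there is an $(\alpha,\beta)$-convex body $K$ satisfying \eqref{eq-gap}, such that $\rho_K$ is a step function with values $\alpha$, $\frac{\alpha+\beta}{2}$, $\beta$, and $A(K)<A(K^{(N)})$.
\end{theorem}

\begin{remark}
With Example \ref{ex-Ngon}, Theorem \ref{thm-rearr} gives \eqref{eq-CFP}. With Example \ref{ex-stadium}, it gives the planar inequality of \cite{CDT} and the Betke--Weil inequality.

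Its bounds are explicit in general. Let $\Lambda_\theta=\Lambda_\theta^*$ be the intersection of two unit discs with perimeter $4\theta$. Its support function at $\pi/2+u$ is $1-\cos\theta\cos u$ for $|u|\leq\theta$, and $\sin\theta\,|\sin u|$ for $\theta\leq|u|\leq\pi/2$. Taking $E=\Lambda_{\theta_1}$ and $F=\Lambda_{\theta_2}$, we find for $(0,1)$-convex bodies of perimeters $4\theta_1\leq4\theta_2$ the sharp inequalities
\[
2(\theta_1-\sin\theta_1\cos\theta_2)\leq A(K,M)\leq
\begin{cases}
2\sin\theta_1\sin\theta_2,&\theta_1+\theta_2\leq\frac\pi2,\\
2(\theta_1+\theta_2+\cos\theta_1\cos\theta_2)-\pi,&\theta_1+\theta_2\geq\frac\pi2.
\end{cases}
\]
For an arbitrary $K$ put $\theta(x)=\frac14|\{\rho_K>x\}|$. Then $S_{K^*}=\int_0^\infty S_{\Lambda_{\theta(x)}}dx+\frac{\ell_K}{2}(\delta_{\pi/2}+\delta_{-\pi/2})$, and bilinearity of the mixed area gives
\begin{equation}\label{eq-explicit}
A(K^*)=4\iint_{0<x<y}\big(\theta(y)-\sin\theta(y)\cos\theta(x)\big)\,dx\,dy+\ell_K\int_0^\infty\big(1-\cos\theta(x)\big)\,dx.
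\end{equation}
In the other direction the same data give nothing beyond the isoperimetric inequality, because $\Delta(K^{(N)})\to0$ as $N\to\infty$ by \eqref{eq-deficit}.
\end{remark}

\begin{remark}
By a theorem of Petty \cite{Petty}, a body with interior points satisfies $\hat S_K(2)=0$ if and only if it has the least perimeter among its area preserving linear images. A body of constant width $w$ satisfies this condition, is $(0,w)$-convex and has perimeter $\pi w$. For it, \eqref{eq-Ngon} with $N=3$ is the Blaschke--Lebesgue bound $A(K)\geq\frac12(\pi-\sqrt3)w^2$. Mollifying $p_K$ and letting $\beta\to\infty$ with $\alpha=0$, we also get
\[
P(K)^2\leq4N\tan\frac\pi N\,A(K)
\]
for every $K\in\KK$ that satisfies \eqref{eq-gap}. The case $N=3$ is Gustin's inequality \cite{Gustin}, and the case $N=4$ contains Behrend's inequality \cite{Behrend} for centrally symmetric bodies.
\end{remark}

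We turn to the proofs. Theorem \ref{thm-rearr} rests on the following lemma, which transfers the relation $\prec$ from the radii of curvature to the support functions.

\begin{lemma}\label{lem-comparison}
Let $N\geq2$, let $K$ be $N$-alternating, and let $K\prec E=E^{(N)}$, where $E$ is not a disc. Put $U(s)=\int_0^sp_K^\downarrow$. Then either $K$ is a rotation of $E$, or
\begin{equation}\label{eq-strict}
U<U_E\ \text{ in }(0,2\pi)\qquad\text{and}\qquad\min p_E<\min p_K\leq\max p_K<\max p_E.
\end{equation}
\end{lemma}

\begin{proof}
Write $p=p_K$. Let $c$ be a regular value and $s=\mu(c)$. The set $\{p>c\}$ is a finite union of open arcs. It has $n\geq2N$ endpoints, because $K$ is $N$-alternating. Integrating $S_K=p+p''$ over this set, and using the Cauchy--Schwarz inequality and Lemma \ref{lem-levels}, we obtain
\begin{equation}\label{eq-chain}
R_K(s)\leq S_K(\{p>c\})=U(s)-\sum_{p=c}|p'|\leq U(s)-\frac{n^2}{|\mu'(c)|}\leq U(s)-\frac{4N^2}{|\mu'(c)|}.
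\end{equation}
By Lemma \ref{lem-levels}, $U\in C^{1,1}([0,2\pi])$, and \eqref{eq-chain} yields
\begin{equation}\label{eq-diff}
4N^2U''+U\geq R_K
\end{equation}
at almost every point where $U''\neq0$. Inequality \eqref{eq-diff} also holds where $U''=0$, since $U$ is concave and therefore $U(s)\geq sP(K)/2\pi\geq R_K(s)$.

Let $v(t)=(U-U_E)(2Nt)$ on $[0,\pi/N]$. This function is of class $C^{1,1}$ and vanishes at both endpoints, as $P(K)=P(E)$. By \eqref{eq-model}, \eqref{eq-diff} and $R_K\geq R_E$, it satisfies $v+v''\geq0$. If $v\not\equiv0$, Lemma \ref{lem-max} gives \eqref{eq-strict}, because $U'(0)=\max p$ and $U'(2\pi)=\min p$.

Suppose that $v\equiv0$. Then $p^\downarrow=p_E^\downarrow$ has a continuous negative derivative in $(0,2\pi)$, and $\mu$ is its inverse. In particular the image of Lebesgue measure under $p$ is absolutely continuous. The last member of \eqref{eq-chain} now equals $R_E(s)\leq R_K(s)$, so equality holds throughout. Thus every regular value $c$ is taken exactly $2N$ times, always with $|p'|=2N/|\mu'(c)|$.

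Let $J$ be one of the $2N$ arcs between consecutive alternation points. On $J$ the function $p$ runs from one extreme value to the other and takes each regular value exactly once, so it is monotone. The function $c\mapsto|J\cap\{p>c\}|$ is absolutely continuous and has derivative $\mu'(c)/2N$ at regular values. Hence it equals $\mu/2N$. It follows that $|J|=\pi/N$ and that $p=p^\downarrow(2Nd)=p_E(d)$ on $J$, where $d$ is the distance from the endpoint at which $p$ is maximal. Therefore $K$ is a rotation of $E$.
\end{proof}

Next we integrate this comparison against the measure of a second body.

\begin{lemma}\label{lem-mixed}
Let $N\in\{2,3\}$ and let $K,E$ be as in Lemma \ref{lem-comparison}. For every $M\in\KK$,
\[
A\big(E,M^{(N)}\big)\leq A(K,M)\leq A\big(E,\widetilde{M^{(N)}}\big).
\]
If $M$ is not a disc and equality holds on the left (on the right), then one rotation carries $K$ to $E$ and $M$ to a translate of $M^{(N)}$ (of $\widetilde{M^{(N)}}$).
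\end{lemma}

\begin{proof}
Let $X_\lambda=\{\rho_M>\lambda\}$ and $s_\lambda=|X_\lambda|$. Then
\[
2A(K,M)=\int_0^\infty\!\!\int_{X_\lambda}p_K\,dt\,d\lambda+\int_\T p_K\,dS_M^s.
\]
Here
\begin{gather*}
P(K)-U(2\pi-s_\lambda)\leq\int_{X_\lambda}p_K\,dt\leq U(s_\lambda),\\
\ell_M\min p_K\leq\int_\T p_K\,dS_M^s\leq\ell_M\max p_K.
\end{gather*}
By Lemma \ref{lem-comparison}, these bounds remain true with $U_E$ and $p_E$ in their outer members. The resulting lower bounds are attained by the pair $(E,M^{(N)})$. Indeed, by Lemma \ref{lem-model}, the superlevel sets of $\rho_{M^{(N)}}$ are sublevel sets of $p_E$, and the atoms lie at the minimum points of $p_E$. The rotation by $\pi/N$ turns $d_N$ into $\pi/N-d_N$, so the upper bounds are attained by $(E,\widetilde{M^{(N)}})$. This proves the inequalities.

If $M$ is not a disc, then $\ell_M>0$, or $0<s_\lambda<2\pi$ for all $\lambda$ in some interval. In both cases \eqref{eq-strict} makes the two inequalities strict. So in case of equality we may rotate both sets and assume $K=E$. The level sets of $p_E$ are finite. Hence equality on the left forces $X_\lambda$ to be, up to a null set, the sublevel set of $p_E$ of measure $s_\lambda$, for a.e.\ $\lambda$. This means that $\rho_M=\rho_{M^{(N)}}$ a.e. It also forces $S_M^s$ to be carried by the $N$ minimum points of $p_E$. As $\hat S_M(1)=0$ and $N\leq3$, these points have equal masses. Thus $S_M=S_{M^{(N)}}$. Equality on the right is treated in the same way, with superlevel sets and maximum points.
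\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-rearr}]
If $E$ is a disc of radius $r$, so is $K$, and all members of \eqref{eq-main} equal $rP(M)/2$. The case where $F$ is a disc is symmetric. Assume that neither is a disc. By Lemma \ref{lem-alt} we may suppose that $K$ is $N$-alternating. We apply Lemma \ref{lem-mixed} first to $K\prec E$ and then to $M^{(N)}\prec F$:
\begin{gather*}
A(K,M)\geq A\big(E,M^{(N)}\big)=A\big(M^{(N)},E\big)\geq A(F,E),\\
A(K,M)\leq A\big(E,\widetilde{M^{(N)}}\big)=A\big(M^{(N)},\widetilde E\big)\leq A(F,\widetilde E)=A(E,\widetilde F).
\end{gather*}
Suppose that one of these lines consists of equalities. Since $E$ is not a disc, its second inequality shows that $M^{(N)}$ is a rotation of $F$, and hence $M^{(N)}=F$. So $M$ is not a disc, and the first inequality gives the stated position of $K$ and $M$. The converse is obvious.

The assertion on $A(K)$ is the case $M=K$, $F=E$, and the inclusions follow from Lemma \ref{lem-comparison}. Both are trivial if $E$ is a disc.
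\end{proof}

Condition \eqref{eq-gap} does not provide $2N$ alternation points, so Theorem \ref{thm-Ngon} needs a different argument. Replacing $p_K$ by $(p_K-\alpha)/(\beta-\alpha)$ preserves \eqref{eq-gap}, divides the deficit by $(\beta-\alpha)^2$ and sends $(\alpha,\beta)$-regular $N$-gons to $(0,1)$-regular ones. We therefore take $\alpha=0$ and $\beta=1$ in the next three lemmata. The first one locates $\partial K$ with respect to the Steiner point, that is, to the origin for which $\int p_Ke^{it}\,dt=0$.

\begin{lemma}\label{lem-Steiner}
Let $K$ be as in Theorem \ref{thm-Ngon}, with Steiner point at the origin, and let $E_N$ have the same perimeter. If $K$ is not a rotation of $E_N$, then $\min p_{E_N}<p_K<\max p_{E_N}$ on $\T$.
\end{lemma}

\begin{proof}
Let $g(t)=(\pi-t)\sin t$ on $[0,2\pi]$. Then $g(t)=\psi(\cos t)$, where $\psi(x)=(\pi-\arccos x)\sqrt{1-x^2}$ solves $(1-x^2)\psi'+x\psi=1-x^2$. The same equation is solved in $(-1,1)$ by the series $\sum_{k\geq1}c_k(1+x)^k$ with
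\[
c_1=2,\qquad c_2=-\frac13,\qquad c_k=\frac{k-2}{2k-1}\,c_{k-1}\quad(k\geq3).
\]
The two solutions differ by a multiple of $\sqrt{1-x^2}$, and both are $O(1+x)$ as $x\to-1$, so they coincide. Since $c_k<0$ for $k\geq2$, we have $\psi^{(N)}<0$ in $(-1,1)$.

The assumptions are invariant under rotations, so it is enough to estimate $p_K(0)$. Let $E$ be either $E_N$ or $\widetilde E_N$, and put $u=p_K-p_E$ and $f=u+u''=\rho_K-\rho_E$. The function $f$ is not a.e.\ zero, and it is orthogonal to all trigonometric polynomials of degree at most $N-1$. We have $g+g''=-2\cos t$, which is orthogonal to $u$, and $g'(0)=-g'(2\pi)=\pi$. Two integrations by parts give
\begin{equation}\label{eq-Green}
2\pi u(0)=\int_0^{2\pi}gf\,dt=\int_0^{2\pi}(\psi-\Pi)(\cos t)\,f(t)\,dt
\end{equation}
for every polynomial $\Pi$ of degree at most $N-1$.

The even function $\rho_E$ has exactly $N$ jumps $t_1,\dots,t_N$ in $(0,\pi)$. Let $\Pi$ interpolate $\psi$ at the points $\cos t_j$. For each $x\in(-1,1)$ there is $\xi\in(-1,1)$ such that
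\[
\psi(x)-\Pi(x)=\frac{\psi^{(N)}(\xi)}{N!}\prod_{j=1}^N(x-\cos t_j).
\]
Hence $(\psi-\Pi)(\cos t)$ is negative a.e.\ on $\{\rho_E=\rho_E(0)\}$ and positive a.e.\ on the complement. On the other hand, $f\geq0$ where $\rho_E=0$ and $f\leq0$ where $\rho_E=1$. For $E=E_N$ we have $\rho_E(0)=0$, and \eqref{eq-Green} gives $p_K(0)<p_E(0)=\max p_{E_N}$. For $E=\widetilde E_N$ we have $\rho_E(0)=1$, and it gives $p_K(0)>p_E(0)=\min p_{E_N}$.
\end{proof}

To bound the deficit in an annulus we need regular polygons with a possibly noninteger number of sides. Let
\[
\Omega=\{(a,b):0<a<b<1,\ b^2+(1-a)^2\leq1\}.
\]
For $(a,b)\in\Omega$ consider the triangle with sides $1$, $b$ and $1-a$. Let $\sigma$ and $\tau$ be its angles opposite to $b$ and $1-a$, and let $T=\sigma+\tau$. Then
\begin{equation}\label{eq-triangle}
\cos T=\frac{1-b^2-(1-a)^2}{2b(1-a)},\qquad\sin\sigma=b\sin T,\qquad\sin\tau=(1-a)\sin T.
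\end{equation}
In this way $\Omega$ corresponds bijectively to the pairs $\sigma,\tau>0$ with $T\leq\pi/2$. We set
\[
q(t)=\begin{cases}b\cos t,&0\leq t\leq\tau,\\1-(1-a)\cos(T-t),&\tau\leq t\leq T,\end{cases}
\qquad D(a,b)=\frac{\sin\sigma\sin\tau}{T\sin T}-\frac{\sigma\tau}{T^2}.
\]
The relations $b\cos\tau+(1-a)\cos\sigma=1$ and $b\sin\tau=(1-a)\sin\sigma$ show that $q$ is of class $C^1$. It decreases from $b$ to $a$, with $q'(0)=q'(T)=0$, and $q+q''$ is $0$ on the first piece and $1$ on the second. Therefore $\int_0^Tq=\sigma$ and $\int_0^T(q^2-q'^2)=\int_\tau^Tq=\sigma-(1-a)\sin\sigma$. For every $r\in\R$ this gives
\begin{equation}\label{eq-q}
\int_0^T\big(q'^2-(q-r)^2\big)\,dt=T\,D(a,b)-T\Big(r-\frac\sigma T\Big)^2.
\end{equation}

\begin{lemma}\label{lem-monotone}
Let $(a_0,b_0)\in\Omega$, $a<b$ and $[a,b]\subsetneq[a_0,b_0]$. Then $(a,b)\in\Omega$ and $0<D(a,b)<D(a_0,b_0)$.
\end{lemma}

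\begin{proof}
The first claim is clear. The first formula in \eqref{eq-triangle} gives $T<T_0\leq\pi/2$, and the other two give $\sigma<\sigma_0$ and $\tau<\tau_0$. By Euler's product, $\log(x/\sin x)=\sum_{k\geq1}\gamma_kx^{2k}$ for $|x|<\pi$, with all $\gamma_k>0$. Putting $X=\sum_k\gamma_k(T^{2k}-\sigma^{2k}-\tau^{2k})$, we get
\[
D=\frac{\sigma\tau}{T^2}\,(e^X-1)=\Big(\frac{\sigma\tau}{\sigma+\tau}\Big)^2\cdot\frac{X}{\sigma\tau}\cdot\frac{e^X-1}{X}.
\]
Both $X$ and $X/(\sigma\tau)$ are power series in $\sigma,\tau$ with nonnegative coefficients. So the three factors are positive and nondecreasing in $\sigma$ and in $\tau$, the first one strictly.
\end{proof}

\begin{lemma}\label{lem-annulus}
If $K$ is $(0,1)$-convex and $a_0\leq p_K\leq b_0$ with $(a_0,b_0)\in\Omega$, then $\Delta(K)\leq4\pi^2D(a_0,b_0)$.
\end{lemma}

\begin{proof}
Write $p=p_K\in C^{1,1}(\T)$, $r=P(K)/2\pi$ and $D_0=D(a_0,b_0)>0$. By \eqref{eq-deficit}, we must show that $p'^2-(p-r)^2-D_0$ has nonpositive integral. This function is negative where $p'=0$, so it suffices to consider a component $J$ of $\{p'\neq0\}$.

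Reversing $t$ if necessary, we assume that $p$ increases on $J$ from $a$ to $b$. We have $p'=0$ at the endpoints of $J$, and a.e.\ in $J$
\[
(p'^2+p^2)'=2p'\rho_K\geq0,\qquad\big(p'^2+(1-p)^2\big)'=2p'(\rho_K-1)\leq0.
\]
Hence $p'^2\leq b^2-p^2$ and $p'^2\leq(1-a)^2-(1-p)^2$ on $J$. The function $q$ associated with $(a,b)$ satisfies one of these relations with equality at each point. Thus $|p'|\leq|q'|$ at points where $p$ and $q$ take the same value $c$. Taking $c$ as the variable of integration, we obtain
\begin{align*}
\int_J\big(p'^2-(p-r)^2-D_0\big)\,dt
&=\int_a^b\Big(|p'|-\frac{(c-r)^2+D_0}{|p'|}\Big)\,dc\\
&\leq\int_a^b\Big(|q'|-\frac{(c-r)^2+D_0}{|q'|}\Big)\,dc
\leq T\big(D(a,b)-D_0\big)\leq0,
\end{align*}
by \eqref{eq-q} and Lemma \ref{lem-monotone}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-Ngon}]
Let $\alpha=0$ and $\beta=1$, and let $(a_N,b_N)\in\Omega$ correspond to $\sigma=\omega/N$ and $\tau=(\pi-\omega)/N$. Then $T=\pi/N$ and $p_{E_N}=q\circ d_N$. So $a_N$ and $b_N$ are the extreme values of $p_{E_N}$, and its mean value is $\sigma/T$. By \eqref{eq-deficit} and \eqref{eq-q}, $\Delta(E_N)=4\pi^2D(a_N,b_N)$.

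Suppose that $K$ is not congruent to $E_N$, and put its Steiner point at the origin. By Lemma \ref{lem-Steiner}, the range of $p_K$ lies in an interval $[a_0,b_0]\subset(a_N,b_N)$ with $a_0<b_0$. Lemmata \ref{lem-monotone} and \ref{lem-annulus} give
\[
\Delta(K)\leq4\pi^2D(a_0,b_0)<\Delta(E_N),
\]
that is, $A(K)>A(E_N)$. For general $\alpha,\beta$ we have $A(E_N)=P(K)^2/4\pi-\pi(\beta-\alpha)^2D(a_N,b_N)$. This is the right-hand side of \eqref{eq-Ngon}, because $4(\beta-\alpha)^2\omega(\pi-\omega)=(P(K)-2\pi\alpha)(2\pi\beta-P(K))$.
\end{proof}

It remains to construct the example. Its radius of curvature is constant outside $2N$ short intervals, and we first treat the limit in which these intervals shrink to points. Fix $N\geq3$ and let
\[
G_\eta(t)=\sin Nt+\eta\sin(N-1)t.
\]
For small $|\eta|$ and $|c|$, the equation $G_\eta=c$ has exactly $2N$ solutions in $\T$. They are simple and depend smoothly on $(\eta,c)$. Denoting the total variation by $\|\cdot\|$, we define
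\[
\nu_{\eta,c}=\sum_{G_\eta(t)=c}\frac{\delta_t}{G_\eta'(t)},\qquad
\nu_\eta=\frac{\nu_{\eta,0}}{\|\nu_{\eta,0}\|},\qquad
Q(\nu)=\sum_{k\geq2}\frac{|\hat\nu(k)|^2}{k^2-1}.
\]

\begin{lemma}\label{lem-atoms}
We have $\hat\nu_{\eta,c}(k)=0$ for $|k|\leq N-1$. Moreover $Q(\nu_\eta)>Q(\nu_0)$ for all sufficiently small $\eta\neq0$.
\end{lemma}

\begin{proof}
With $z=e^{it}$ we have
\[
2iz^N(G_\eta(t)-c)=z^{2N}+\eta z^{2N-1}-2icz^N-\eta z-1=:H(z).
\]
Differentiating at the roots $z_j$ of $H$ gives $\hat\nu_{\eta,c}(k)=2\sum_jz_j^{N-1+k}/H'(z_j)$. By partial fractions, for $m\geq0$ the sum $\sum_jz_j^m/H'(z_j)$ is the coefficient of $z^{-m-1}$ in the expansion of $1/H$ at infinity. It vanishes for $m\leq2N-2$, which proves the first claim. For $c=0$ the remaining coefficients are given by
\begin{align*}
\frac12\sum_{m\geq0}\hat\nu_{\eta,0}(N+m)\,x^m&=\frac{1}{1-x^{2N}+\eta(x-x^{2N-1})}\\
&=\frac1{1-x^{2N}}-\eta\,\frac{x-x^{2N-1}}{(1-x^{2N})^2}+\eta^2\,\frac{(x-x^{2N-1})^2}{(1-x^{2N})^3}+O(\eta^3).
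\end{align*}
Let $k_j=(2j+1)N$ for $j\geq0$. At $k=k_j-1$, $k_j$ and $k_j+1$, the number $\frac12\hat\nu_{\eta,0}(k)$ is therefore equal to
\[
j\eta+O(\eta^2),\qquad1-j(j+1)\eta^2+O(\eta^3),\qquad-(j+1)\eta+O(\eta^2),
\]
respectively. For any other fixed $k\geq2$ it is $O(\eta^2)$.

Next we compute the total variation. The zero of $G_\eta$ near $\theta=m\pi/N$ is $\theta+\frac\eta N\sin\theta+O(\eta^2)$. With $\kappa=1-1/N$, at this zero
\[
|G_\eta'|=N\Big(1+\kappa\eta\cos\theta+\big(\kappa^2-\tfrac12\big)\eta^2\sin^2\theta\Big)+O(\eta^3).
\]
Over the $2N$ values of $\theta$, the mean of $\cos\theta$ is $0$ and the means of $\cos^2\theta$ and $\sin^2\theta$ are $\frac12$. Summing the reciprocals, we find $\|\nu_{\eta,0}\|=2(1+\eta^2/4)+O(\eta^3)$. Consequently the Taylor expansion of $|\hat\nu_\eta(k)|^2$ has no linear term. Its coefficient of $\eta^2$ is
\begin{equation}\label{eq-coeff}
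j^2,\quad-2\big(j+\tfrac12\big)^2,\quad(j+1)^2\qquad\text{for}\quad k=k_j-1,\quad k_j,\quad k_j+1,
\end{equation}
and zero for the other $k\geq2$.

We sum these contributions by Abel's method. For $0<r\leq1$ let
\[
Q_r(\nu)=\sum_{k\geq2}\frac{r^k|\hat\nu(k)|^2}{k^2-1}=\iint\Theta\big(re^{i(t-s)}\big)\,d\nu(t)\,d\nu(s),
\]
where
\[
\Theta(z)=\sum_{k\geq2}\frac{z^k}{k^2-1}=\frac12+\frac z4+\frac{1-z^2}{2z}\log(1-z).
\]
The function $\Theta$ is continuous on the closed unit disc and analytic across the unit circle except at $1$. The atoms of $\nu_\eta$ stay apart, and their positions and masses are smooth in $\eta$. Hence, as $r\to1$, $Q_r(\nu_\eta)$ tends to $Q(\nu_\eta)$ in $C^2$ on a neighbourhood of $\eta=0$. For $r<1$ the series can be differentiated term by term. So \eqref{eq-coeff} gives $Q(\nu_\eta)=Q(\nu_0)+\Gamma\eta^2+o(\eta^2)$, where
\[
\Gamma=\lim_{r\to1}\sum_{j\geq0}r^{k_j}\big(r^{-1}e_j^--2e_j+re_j^+\big),\qquad
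e_j^\pm=\frac{(k_j\pm N)^2}{4N^2k_j(k_j\pm2)},\quad e_j=\frac{k_j^2}{4N^2(k_j^2-1)}.
\]
The expression in brackets equals
\[
(e_j^--2e_j+e_j^+)+\frac{(1-r)^2}{r}\,e_j^--(1-r)(e_j^+-e_j^-).
\]
Since $e_j^-$ is bounded and $e_j^+-e_j^-\to0$, the last two terms contribute nothing in the limit. Simplifying the first one, we arrive at
\[
\Gamma=\frac1{2N^2}\sum_{j\geq0}\Big(\frac{(N-2)^2}{k_j^2-4}-\frac1{k_j^2-1}\Big).
\]
For $N\geq3$ every term is positive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-counter}]
Fix $\eta\neq0$ as in Lemma \ref{lem-atoms}. For small $\varepsilon>0$ let $f_\varepsilon=\operatorname{sign}G_\eta'$ on $\{|G_\eta|<\varepsilon\}$ and $f_\varepsilon=0$ elsewhere, and let $m_\varepsilon=|\{|G_\eta|<\varepsilon\}|$. A change of variables gives
\[
f_\varepsilon\,dt=\int_{-\varepsilon}^{\varepsilon}\nu_{\eta,c}\,dc,
\]
so the harmonics of $f_\varepsilon$ of orders $0,\dots,N-1$ vanish. Hence $\frac{\alpha+\beta}{2}+\frac{\beta-\alpha}{2}f_\varepsilon$ is the radius of curvature of an $(\alpha,\beta)$-convex body $K_\varepsilon$ that satisfies \eqref{eq-gap}.

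The radius of curvature of $K_\varepsilon^{(N)}$ has the same form with a function $g_\varepsilon$ in place of $f_\varepsilon$. Since $f_\varepsilon$ has mean zero, $g_\varepsilon$ equals $(-1)^{j+1}$ on the arc of length $m_\varepsilon/2N$ centred at $j\pi/N$, and it vanishes elsewhere. As $\varepsilon\to0$, the measures $f_\varepsilon\,dt/m_\varepsilon$ and $g_\varepsilon\,dt/m_\varepsilon$ converge weakly to $\nu_\eta$ and $-\nu_0$. Their Fourier coefficients are bounded by $1$, so \eqref{eq-deficit} and dominated convergence give
\[
\lim_{\varepsilon\to0}\frac{\Delta(K_\varepsilon)}{\Delta\big(K_\varepsilon^{(N)}\big)}=\frac{Q(\nu_\eta)}{Q(\nu_0)}>1.
\]
The two bodies have the same perimeter. Therefore $A(K_\varepsilon)<A\big(K_\varepsilon^{(N)}\big)$ for small $\varepsilon$.
\end{proof}

\end{document}
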